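# The Price of a Shared Sketch: Nearly Tight Bounds for Bilevel Optimization with One Rank-One Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched methods for stochastic bilevel optimization read the lower-level Hessian through an input factor and an output factor. With independent rank-one factors on an $m\times n$ lower variable, OPR-BROS reaches squared hypergradient norm $\varepsilon$ in $O(m^2\varepsilon^{-2})$ queries. We study what is lost when the two factors must be the same vector, which makes part of the Hessian invisible at every point. Our setting is nonconvex–strongly-convex, with a Lipschitz lower-level Hessian and one fresh sample per query.

For $\varepsilon\le cm^{-3}$, every adaptive algorithm needs $\Omega(m^3\varepsilon^{-2})$ queries in the worst case over dimensions, and $O(m^3\log^2(m)\,\varepsilon^{-2})$ queries suffice. For $\varepsilon\le cm^{-4}$, estimating one hypergradient to mean-squared error $\varepsilon$ takes $\Theta(m^3\varepsilon^{-1}\log^2(1/\varepsilon))$ queries. The factor $\log^2(1/\varepsilon)$ is thus unavoidable at a single point, but reusing past estimates removes it from optimization. With dimension-dependent constants, the $\varepsilon^{-2}$ order survives even when only diagonal entries of the lower Hessian are observed.

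## 1 Introduction

Data reweighting and hyperparameter selection choose a variable $x$ by the quality of the model $Y$ trained under it. Their stochastic bilevel formulation is

$$\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,Y^\star(x)),\qquad Y^\star(x):=\arg\min_{Y\in\mathbb R^{m\times n}}g(x,Y),\tag{1}$$

where $f=\mathbb E\,\ell_f(\cdot,\xi)$, $g=\mathbb E\,\ell_g(\cdot,\zeta)$, and $g(x,\cdot)$ is strongly convex.

**Hypergradients and sketches.** With $\mathscr H=\nabla^2_{YY}g$ and $\mathscr J=\nabla^2_{xY}g$,

$$\nabla\Phi(x)=\nabla_xf-\mathscr J[Z^\star(x)],\qquad Z^\star(x):=\mathscr H^{-1}[\nabla_Yf],\tag{2}$$

all evaluated at $(x,Y^\star(x))$. A sketched method sees only noisy versions of $P_o^\top\mathscr H[P_iV]$, for thin factors $P_i$ and $P_o$.

**OPR-BROS as the starting point.** BROS (Zhang et al., 2026a) shares one Haar factor of rank at least two and removes the resulting bias with an extra probe. OPR-BROS (Anonymous, 2026) draws the factors independently, which needs no correction and also works at rank one. Its Corollary 3.1 gives $O(\omega^2\varepsilon^{-2})$ iterations at rank ratio $\omega$. At rank one, $\omega=m$. We ask whether this guarantee can be kept without the second factor.

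**Limitations of existing guarantees.**

**L1. They need an identifiable Hessian.** Both methods rely on an unbiased Hessian action, which a shared rank-one factor cannot supply. Discarding second-order information altogether raises the complexity to $\Theta(\varepsilon^{-3})$ (Pan & Yang, 2026).

**L2. They do not show that independence is needed.** The bias of one estimator does not exclude a better use of shared factors.

**L3. They obtain no worst-case gain from history.** In OPR-BROS, history can reduce the realized variance, but the rate is unchanged.

**Key contributions.** The following hold under Assumptions 3.1–3.2, for $\varepsilon$ below a fixed inverse power of $m$.

**C1. The $\varepsilon^{-2}$ order without identifiability.** A shared rank-one factor suffices for $O(m^3\log^2(m)\,\varepsilon^{-2})$ queries, independently of $n$ and $d_x$. This addresses **L1**.

**C2. A separation between shared and independent factors.** Every algorithm with a shared rank-one Hessian factor needs $\Omega(m^3\varepsilon^{-2})$ queries on some high-dimensional instance. This holds for adaptive factors, and even if the other branches are unsketched. It addresses **L2**.

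**C3. A sharp logarithmic cost that history removes.** One hypergradient costs $\Theta(m^3\varepsilon^{-1}\log^2(1/\varepsilon))$ queries, against $O(m^2\varepsilon^{-1})$ with independent factors. The algorithm of **C1** avoids this logarithm by keeping one running estimate per length scale. This addresses **L3**.

Appendix A discusses earlier work and the techniques we borrow.

**Notation.** Matrices carry the Frobenius norm unless marked $\mathrm{op}$. Higher derivatives carry operator norms. We write $G=\nabla_Yg$, $w=(x,Y,Z)$, and $Z_a=e_ae_a^\top Z$ for the part of $Z$ in row $a$. Throughout, $m\ge2$. Constants $c,C>0$ depend only on the regularity parameter $L$ of Section 3.1 and may change between lines.

## 2 Multiscale Recovery from a Shared Factor

### 2.1 The Blind Spot of a Shared Factor

A **shared query** specifies a point $(x,Y)$, a unit vector $p\in\mathbb R^m$, and $v\in\mathbb R^n$. The oracle draws a fresh sample and returns

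$$\nabla_x\ell_f,\qquad p^\top\nabla_Y\ell_f,\qquad p^\top\nabla_Y\ell_g,\qquad p^\top\nabla^2_{YY}\ell_g[pv^\top],\qquad\nabla^2_{xY}\ell_g[pv^\top].\tag{3}$$

These are the oracle calls of one OPR-BROS iteration with all factors equal to $p$. An **enriched query** also returns $\nabla_Y\ell_f$, $\nabla_Y\ell_g$ and $\nabla^2_{xY}\ell_g$ in full. Our upper bounds use shared queries, and our lower bounds allow enriched ones.

The minor $\mathcal N(Y)=Y_{11}Y_{22}-Y_{12}Y_{21}$ vanishes on rank-one matrices. Differentiating $\mathcal N(pv^\top)=0$ in $v$ gives

$$p^\top\nabla^2\mathcal N[pv^\top]=0\quad\text{for all }p,v.\tag{4}$$

So shared Hessian queries at one point cannot distinguish $\mathscr H$ from $\mathscr H+t\nabla^2\mathcal N$, even without noise.

The model also covers rank-$r$ factors $p\otimes I_r$ on $\mathbb R^{mr\times n}$, by reshaping to $\mathbb R^{m\times rn}$. These have rank ratio $m$, and up to row order they are the sub-token projections of VeLoRA (Miles et al., 2024). Our lower bounds do not cover unrestricted factors of rank two or more, whose range can contain two independent factors.

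### 2.2 Second Differences from Four Segments

Say that a quantity has **cost** at most $a$ if at most two shared queries yield an unbiased estimate of it with second moment at most $a^2$. Cost is subadditive. To estimate a sum with costs $a_i$, choose term $i$ with probability $a_i/\sum_ja_j$ and divide by that probability. The second moment is then at most $(\sum_ia_i)^2$.

Fix $x$, $Y$ and a unit vector $v$. For $a,a'\in\mathbb R^m$ put

$$\mathcal V(a)=G(x,Y+av^\top),\qquad\mathsf b(a,a')=(a'-a)^\top\big(\mathcal V(a')-\mathcal V(a)\big).$$

The quantity $\mathsf b(a,a')$ is an integral of shared Hessian sketches along a segment. For any $h,d\in\mathbb R^m$,

$$d^\top\big[\mathcal V(0)-2\mathcal V(h)+\mathcal V(2h)\big]=\tfrac12\mathsf b(0,2h)-\mathsf b(0,h+d)+2\mathsf b(h,h+d)-\mathsf b(2h,h+d).\tag{5}$$

Indeed, on the right the coefficients of $\mathcal V(0),\mathcal V(h),\mathcal V(2h),\mathcal V(h+d)$ are $d^\top,-2d^\top,d^\top,0$. Hence shared sketches determine every row of a *second* difference of the gradient along a rank-one direction.

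### 2.3 A History-Aware Multiscale Recursion

We approximate $\mathscr H[Z]$ by

$$T_\rho(w)=\frac1\rho\sum_{a=1}^m\big[G(x,Y+\rho Z_a)-G(x,Y)\big].$$

The difference $T_\rho-T_{2\rho}$ is a sum of second differences, so (5) applies to it. Given $\tau=2^{-J}$ and a constant $C_*\ge1$, set

$$K=\tau^{-2},\quad s=\lceil\log_2(C_*m)\rceil,\quad B=\lceil C_*^2m^3\tau^{-2}\rceil,\quad\rho_j=2^{s+j}\tau,\quad\theta_j=2^{-j/4},\quad B_j=\lceil2^{-j/8}B\rceil.$$

We assume $s\le J$. Split $T_\tau=F_*+\sum_{j=0}^{J-s}F_j$ into the bands

$$F_*=T_\tau-T_{\rho_0},\qquad F_j=T_{\rho_j}-T_{\rho_{j+1}}\quad(j<J-s),\qquad F_{J-s}=T_1.$$

Let $\widehat F_j$ average $B_j$ fresh estimates from Lemma 3.1 below, and let $\widehat F_*$ average $s^2B$ of them.

The other derivatives come from **sweeps**. A sweep consists of the $m$ queries $(p,v)=(e_a,Z^\top e_a)$. Stacking the rows and summing the Jacobian responses gives unbiased estimates of $G$, $\nabla f$ and $\mathscr J[Z]$. Their variances are at most $L^2$, $L^2$ and $L^2\|Z\|^2$.

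**Algorithm 1.** Start from $w^0=0$. For $k=0,\dots,K-1$:

1. If $k=0$, set $M_j^0=\widehat F_j(w^0)$. Otherwise put $\Delta^k=w^k-w^{k-1}$ and, for each $j$, set
$$\theta_{j,k}=\min\big\{1,\ \theta_j\max(1,\|\Delta^k\|/\tau)\big\},\qquad M_j^k=(1-\theta_{j,k})M_j^{k-1}+\theta_{j,k}\widehat F_j\big(w^{k-1}+\Delta^k/\theta_{j,k}\big).$$
2. Estimate $\mathscr H[Z^k]$ by $\widehat F_*(w^k)+\sum_jM_j^k$. Estimate the other derivatives by averaging $\tau^{-2}$ sweeps at $w^k$.
3. From these, form estimates $\widehat D$ of $D_x=\nabla_xf-\mathscr J[Z^k]$, $D_y=G$ and $D_z=\mathscr H[Z^k]-\nabla_Yf$. Update
$$x^{k+1}=x^k-\alpha\widehat D_x,\qquad Y^{k+1}=Y^k-\widehat D_y/L,\qquad Z^{k+1}=\operatorname{Proj}_{\|Z\|\le L^2}\big(Z^k-\widehat D_z/L\big).\tag{6}$$

Return $\widehat x=x^{\widehat k}$, with $\widehat k$ uniform on $\{0,\dots,K-1\}$.

## 3 Complexity Analysis

### 3.1 Assumptions

We use the regularity and oracle conditions of OPR-BROS, with all constants bounded by one number $L\ge1$.

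**Assumption 3.1 (Regularity).** The functions $f,g$ are $C^2$, and $g(x,\cdot)$ is $1/L$-strongly convex. The maps $\nabla f,\nabla g,\nabla^2g$ are $L$-Lipschitz. Each of $\sup_x\|\nabla_Yf(x,Y^\star(x))\|$, $\|Y^\star(0)\|$ and $\Phi(0)-\inf\Phi$ is at most $L$.

**Assumption 3.2 (Oracles).** Samples are i.i.d. across queries. At every point, $\nabla\ell_f$ and $\nabla_Y\ell_g$ are unbiased with variance at most $L^2$. For every $V$, the actions $\nabla^2_{YY}\ell_g[V]$ and $\nabla^2_{xY}\ell_g[V]$ are unbiased with second moment at most $L^2\|V\|^2$.

Let $\mathcal C_m(L)$ be the class of such instances with $m$ rows and arbitrary $n,d_x$.

### 3.2 Estimation and Tracking Lemmas

Let $\eta^k=\widehat D-D$ collect the three direction errors at step $k$. Put $y_k=\|Y^k-Y^\star(x^k)\|$ and $z_k=\|Z^k-Z^\star(x^k)\|$.

**Lemma 3.1 (Scale-free cost).** *Let $0<\rho\le1$. If $\|Z\|\le L^2+1$, then $T_\rho(w)-T_{2\rho}(w)$ and $T_1(w)$ have cost at most $Cm^{3/2}$, and $\|T_\rho(w)-\mathscr H[Z]\|\le C\rho$. The derivative of $T_\rho$ is $3mL/\rho$-Lipschitz on the whole space.*

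**Lemma 3.2 (Pathwise tracking).** *There are $C'\ge1$, $\nu\in[\frac12,1)$ and $\bar\alpha>0$, depending only on $L$, with the following properties. For any errors and any $\alpha\ge0$ in (6), the quantity $u_k=C'y_k+z_k$ satisfies*

$$u_{k+1}\le\nu u_k+C\big(\|\eta^k\|+\|x^{k+1}-x^k\|\big).\tag{7}$$

*For $\alpha=\bar\alpha$,*

$$\sum_{k<K}\big(\|\nabla\Phi(x^k)\|^2+\|\Delta^{k+1}\|^2\big)\le C\Big(1+\sum_{k<K}\|\eta^k\|^2\Big).\tag{8}$$

**Lemma 3.3 (Reuse of history).** *In Algorithm 1, let $\mathcal S=\sum_{k=1}^K\mathbb E\|\Delta^k\|^2$. Then $\mathcal S<\infty$ and $\sum_{k<K}\mathbb E\|\eta^k\|^2\le C+CC_*^{-2}\mathcal S$, where $C$ does not depend on $C_*$.*

### 3.3 Main Guarantees

Below, $L_0$ is an absolute constant. The lower bounds apply to all adaptive randomized algorithms with a fixed query budget.

**Theorem 3.1 (Stationarity).** *Let $0<\varepsilon\le cm^{-3}$.*

*(a) With suitable parameters, Algorithm 1 attains $\mathbb E\|\nabla\Phi(\widehat x)\|^2\le\varepsilon$ on $\mathcal C_m(L)$ using at most $Cm^3\log^2(m)\,\varepsilon^{-2}$ shared queries.*

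*(b) If $L\ge L_0$, any algorithm with this guarantee needs at least $cm^3\varepsilon^{-2}$ enriched queries. The hard instances have $n=O(\varepsilon^{-2})$ and $d_x=O(m\varepsilon^{-2})$.*

**Theorem 3.2 (One hypergradient).** *Let $0<\varepsilon\le cm^{-4}$. Consider the task of returning $\widehat h$ with $\mathbb E\|\widehat h-\nabla\Phi(0)\|^2\le\varepsilon$ on $\mathcal C_m(L)$.*

*(a) It can be solved with $Cm^3\varepsilon^{-1}\log^2(1/\varepsilon)$ shared queries. With independent rank-one Hessian factors, $Cm^2\varepsilon^{-1}$ queries suffice.*

*(b) If $L\ge L_0$, it requires $cm^3\varepsilon^{-1}\log^2(1/\varepsilon)$ enriched queries, already for $n=11m$ and $d_x=10m^2$.*

*Proof sketch.* Each of the $\log(1/\varepsilon)$ dyadic scales has cost $O(m^{3/2})$, which gives Theorem 3.2(a). Coarse scales are smoother functions of the iterate, so they can be tracked with geometrically fewer samples. This gives Theorem 3.1(a).

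For the lower bounds, we hide a matrix in a coupling of strength $\delta\asymp\sqrt\varepsilon$ between two directions of small operator norm. A shared sketch sees only $O(\delta/m)$ of this coupling. A chain of $\delta^{-2}$ such matrices gives Theorem 3.1(b). A combination of minors, cut off slowly across scales, lowers the visible part by another logarithm and gives Theorem 3.2(b). Appendices B and C contain the full proofs. □

**Theorem 3.3 (Any spanning family).** *Restrict $p$ to a fixed basis $p_1,\dots,p_m$ of unit vectors. For small $\varepsilon$, the two tasks can still be solved with $O(\varepsilon^{-2})$ and $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ shared queries. The constants now depend on $L,m,n$ and the basis. From the lower Hessian, only the scalars $p_a^\top\nabla^2_{YY}\ell_g[p_ae_l^\top]e_l$ are used.*

**Role of unbiasedness.** A shared factor of any rank simulates every $p$ in its range. Theorem 3.3 therefore applies whenever the algorithm can choose among factors whose ranges span $\mathbb R^m$. For the standard basis, it reads only the diagonal of $\mathscr H$. In fixed lower-level dimension, the $\varepsilon^{-2}$ order thus needs neither unbiased Hessian actions nor cross-block curvature.

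## 4 Memory and Computational Complexity

The table collects the query counts, in the accuracy ranges of Theorems 3.1 and 3.2.

| Rank-one Hessian factors | One hypergradient | Stationarity |
|---|---|---|
| Independent | $O(m^2\varepsilon^{-1})$ | $O(m^2\varepsilon^{-2})$ (OPR-BROS) |
| Shared, upper bound | $O(m^3\varepsilon^{-1}\log^2(1/\varepsilon))$ | $O(m^3\log^2(m)\,\varepsilon^{-2})$ |
| Shared, lower bound | $\Omega(m^3\varepsilon^{-1}\log^2(1/\varepsilon))$ | $\Omega(m^3\varepsilon^{-2})$ |

Algorithm 1 uses one factor per query but stores $O(\log(1/\varepsilon))$ additional $m\times n$ matrices. It establishes what the oracle permits, and we claim no memory advantage for it.

## 5 Conclusion

At rank one, the second factor of OPR-BROS cannot be removed without losing a factor of order $m$ in the worst case. It can be removed without losing the $\varepsilon^{-2}$ order. Our hypergradient bounds match up to constants, while a $\log^2m$ gap remains for stationarity. The lower bounds do not address oracles that reuse one sample across queries.

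# Appendix

## A Related Work

**Stochastic bilevel optimization.** Recursion (6) is that of SOBA (Dagréou et al., 2022). FdeHBO (Yang et al., 2023) and MRT-FD (Pan & Yang, 2026) combine it with a projection and finite differences of gradients. With fresh samples, a difference at scale $\rho$ has variance of order $\rho^{-2}$. Identity (5) removes this dependence on $\rho$ for each band.

**Lower bounds.** Arjevani et al. (2023) prove the single-level bound $\Omega(\varepsilon^{-2})$, using the chain of Carmon et al. (2020) and smooth gates. Gu et al. (2026), Pan & Yang (2026) and Zhang et al. (2026b) prove stronger bounds for first-order bilevel oracles. Those bounds do not allow Hessian queries.

Our chain shares its overall design with that of Pan & Yang: discovered stages enter $f$, and the next stage enters $g$ through a small bounded coupling. Giving each stage a block with a hidden sign pattern also appears in the finite-sum construction of Peng et al., as presented by Zhou (2026). Our construction additionally hides these patterns from Hessian sketches, with a Gaussian sample loss.

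**Analytic tools.** Minors are the classical null Lagrangians, and (5) is a discrete rigidity identity in the spirit of Korn's inequality. The logarithm in Theorem 3.2 is a statistical form of the failure of such inequalities in $L^1$ and $L^\infty$ (Ornstein, 1962; de Leeuw & Mirkil, 1964). A quadratic times a slowly varying radial function is the classical $L^\infty$ example.

Recovering first differences from dyadic second differences goes back to Marchaud and Zygmund. Allocating samples across scales follows multilevel Monte Carlo (Giles, 2008). The extrapolated average in Algorithm 1 is implicit gradient transport (Arnold et al., 2019; Cutkosky & Mehta, 2020), applied here to each scale with a step-dependent weight.

## B Complete Proofs of the Upper Bounds

### B.1 Proof of Lemma 3.1

For $a\ne a'$ and $p=(a'-a)/\|a'-a\|$,

$$\mathsf b(a,a')=\|a'-a\|^2\int_0^1p^\top\mathscr H\big(x,Y+(a+t(a'-a))v^\top\big)[pv^\top]\,dt.$$

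Sampling $t$ uniformly shows that this has cost at most $L\|a'-a\|^2$.

Take $h\neq0$ and $d=\|h\|e_b$ in (5). The right side has cost at most

$$L\big(2\|h\|^2+\|d+h\|^2+2\|d\|^2+\|d-h\|^2\big)=8L\|h\|^2.$$

So each row of $\mathcal V(0)-2\mathcal V(h)+\mathcal V(2h)$ has cost at most $8L\|h\|$, and the whole matrix has cost at most $8Lm\|h\|$. Each $Z_a$ has rank at most one, and

$$T_\rho-T_{2\rho}=-\frac1{2\rho}\sum_a\big[G(x,Y)-2G(x,Y+\rho Z_a)+G(x,Y+2\rho Z_a)\big].$$

The cost of this sum is at most $4Lm\sum_a\|Z_a\|\le4Lm^{3/2}\|Z\|$.

For $T_1$, choose $a,b$ independently and uniformly. Query row $b$ of the lower gradient at $Y+Z_a$ and at $Y$. Return $m^2$ times the difference, placed in row $b$. This estimate is unbiased, with second moment at most $m^2\sum_a(L^2\|Z_a\|^2+2L^2)\le Cm^3$.

Taylor's theorem gives $\|T_\rho-\mathscr H[Z]\|\le\frac{L\rho}2\sum_a\|Z_a\|^2\le C\rho$.

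Finally, $DG$ is $L$-Lipschitz, and the linear map $w\mapsto(x,Y+\rho Z_a)$ has norm at most $\sqrt2$. Each bracket in $T_\rho$ therefore has a $3L$-Lipschitz derivative. □

### B.2 Proof of Lemma 3.2

We use standard consequences of Assumption 3.1 (Anonymous, 2026, Lemma B.6). The maps $Y^\star,Z^\star,\nabla\Phi$ are $C$-Lipschitz, and $\|Z^\star\|\le L^2$. At $w^k$,

$$\|D_x-\nabla\Phi(x^k)\|\le C(y_k+z_k),\qquad\|D_z-\mathscr H[Z^k-Z^\star(x^k)]\|\le Cy_k.$$

The spectrum of $\mathscr H$ lies in $[1/L,L]$. The projection is nonexpansive and fixes $Z^\star$. With $d_k=\|\eta^k\|+\|x^{k+1}-x^k\|$, it follows that

$$y_{k+1}\le(1-L^{-2})y_k+Cd_k,\qquad z_{k+1}\le(1-L^{-2})z_k+Cy_k+Cd_k.$$

Taking $C'$ large gives (7) with $\nu=1-L^{-2}/2$.

Let $|\cdot|_2$ denote the $\ell_2$ norm over $k<K$. We have $u_0\le C$ and $\|x^{k+1}-x^k\|\le\alpha(\|\nabla\Phi(x^k)\|+Cu_k+\|\eta^k\|)$. Hence (7) gives

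$$|u|_2\le C\big(1+|\eta|_2+\alpha|\nabla\Phi|_2+\alpha|u|_2\big)\qquad(\alpha\le1).$$

For small $\alpha$, smoothness gives

$$\Phi(x^{k+1})\le\Phi(x^k)-\tfrac\alpha2\|\nabla\Phi(x^k)\|^2+\tfrac\alpha2\|\widehat D_x-\nabla\Phi(x^k)\|^2.$$

Summing yields $|\nabla\Phi|_2\le\sqrt{2L/\alpha}+C(|u|_2+|\eta|_2)$.

The constants so far do not depend on $\alpha$. For a small enough constant $\alpha=\bar\alpha$, the two inequalities combine to $|u|_2+|\nabla\Phi|_2\le C(1+|\eta|_2)$. Since $\|\Delta^{k+1}\|\le C(\|\nabla\Phi(x^k)\|+u_k+\|\eta^k\|)$, (8) follows. □

### B.3 Proof of Lemma 3.3

Fix $j$ and $k\ge1$. Abbreviate $\theta=\theta_{j,k}$, $\Delta=\Delta^k$ and $\widetilde w=w^{k-1}+\Delta/\theta$. These are determined before the samples of step $k$ are drawn.

If $\theta=1$, then $\widetilde w=w^k$. Otherwise $\|\Delta\|/\theta\le\tau/\theta_j\le1$. In both cases the $Z$-component of $\widetilde w$ has norm at most $L^2+1$, so Lemma 3.1 applies there. The exact directions grow at most linearly in $w^k$, so all iterates have finite second moments by induction. Thus $\mathcal S<\infty$.

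The derivative of $F_j$ is $L_j$-Lipschitz, with $L_j=5mL/\rho_j$. Since $w^k=(1-\theta)w^{k-1}+\theta\widetilde w$, expanding at $w^k$ gives

$$\big\|(1-\theta)F_j(w^{k-1})+\theta F_j(\widetilde w)-F_j(w^k)\big\|\le\frac{L_j(1-\theta)}{2\theta}\|\Delta\|^2\le\frac{L_j\tau}{2\theta_j}\|\Delta\|.$$

Let $\mathsf E_k=\mathbb E\|M_j^k-F_j(w^k)\|^2$. The error at step $k$ is the sum of $1-\theta$ times the previous error, the displayed defect, and $\theta$ times centered noise. We have $\theta\ge\theta_j$ and $\theta^2\le\theta_j^2(1+\|\Delta\|^2/\tau^2)$. Convexity gives $((1-\theta_j)a+b)^2\le(1-\theta_j)a^2+b^2/\theta_j$. Therefore

$$\mathsf E_k\le(1-\theta_j)\mathsf E_{k-1}+\frac{L_j^2\tau^2}{4\theta_j^3}\mathbb E\|\Delta^k\|^2+\frac{Cm^3\theta_j^2}{B_j}\Big(1+\frac{\mathbb E\|\Delta^k\|^2}{\tau^2}\Big).$$

Also $\mathsf E_0\le Cm^3/B_j$ and $K=\tau^{-2}\ge\theta_j^{-2}$. Summing over $k$,

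$$\sum_{k<K}\mathsf E_k\le\frac{L_j^2\tau^2}{4\theta_j^4}\mathcal S+\frac{Cm^3\theta_j}{B_j\tau^2}(1+\mathcal S)\le CC_*^{-2}\,2^{-j/8}(1+\mathcal S).$$

The square roots of these bounds are summable in $j$. By Minkowski's inequality, all tracked bands together contribute at most $CC_*^{-2}(1+\mathcal S)$.

By subadditivity, $F_*$ has cost at most $Csm^{3/2}$, so $\widehat F_*$ has variance at most $C\tau^2$. The averaged sweeps and the bias $T_\tau-\mathscr H[Z]$ also contribute at most $C\tau^2$ per step. Since $K\tau^2=1$, the lemma follows. □

### B.4 Proofs of Theorems 3.1(a) and 3.2(a)

*Theorem 3.1(a).* Take $\alpha=\bar\alpha$. Lemmas 3.2 and 3.3 give

$$\sum_{k<K}\mathbb E\|\nabla\Phi(x^k)\|^2+\mathcal S\le C+CC_*^{-2}\mathcal S.$$

Fix $C_*$ large enough to absorb the last term. Then $\mathbb E\|\nabla\Phi(\widehat x)\|^2\le C\tau^2$.

Choose the largest $\tau=2^{-J}$ for which this is at most $\varepsilon$. The condition $\varepsilon\le cm^{-3}$ ensures $s\le J$. Each step uses at most

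$$2s^2B+2\sum_jB_j+m\tau^{-2}\le Cm^3\log^2(m)\,\tau^{-2}$$

queries, and there are $\tau^{-2}$ steps. □

*Theorem 3.2(a).* Run (6) with $\alpha=0$ for $K'=\lceil\log\tau/\log\nu\rceil$ steps. By telescoping, $T_\tau$ has cost at most $CJm^{3/2}$. At step $k$, average $\lceil J^2m^3\tau^{-2}\nu^{K'-k}\rceil$ estimates of $T_\tau$ and $\lceil\tau^{-2}\nu^{K'-k}\rceil$ sweeps.

Then $(\mathbb E\|\eta^k\|^2)^{1/2}\le C\tau\nu^{-(K'-k)/2}$, so (7) gives $(\mathbb Eu_{K'}^2)^{1/2}\le C\tau$. Estimate $D_x$ at the final state by $\tau^{-2}$ sweeps. The result has mean-squared error at most $C\tau^2$, and the total number of queries is at most $CJ^2m^3\tau^{-2}$. Take $\tau\asymp\sqrt\varepsilon$.

With independent factors, use $m^2e_be_b^\top\nabla^2_{YY}\ell_g[Z_a]$ for independent uniform $a,b$. It is unbiased for $\mathscr H[Z]$, with second moment at most $m^2L^2\|Z\|^2$. This replaces $J^2m^3$ by $m^2$. □

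### B.5 Proof of Theorem 3.3

Here constants may depend on $m$, $n$ and $\Pi=[p_1,\dots,p_m]$. Sweeps and $T_1$ remain available with bounded variance, because $G=\Pi^{-\top}(\Pi^\top G)$ and $Z=\sum_ap_ae_a^\top\Pi^{-1}Z$. It therefore suffices to show that a second difference of $G$ with increment $h\in\mathbb R^{m\times n}$ has cost at most $C\|h\|$. The preceding proofs then apply with new constants.

Let $u(y)=g(x,\Pi y)$ on $\mathbb R^{m\times n}\cong\mathbb R^D$. Then $\nabla u=\Pi^\top G$. The Laplacian $\triangle u=\sum_{a,l}p_a^\top\mathscr H[p_ae_l^\top]e_l$ has cost at most $DL$ at every point.

Let $\mathcal K(y)=y/(|\mathbb S^{D-1}|\,\|y\|^D)$ be the gradient of the Newtonian kernel. Then $\nabla\varphi=\mathcal K*\triangle\varphi$ for compactly supported $\varphi\in C^2$. Put $\mathcal K_h=\mathcal K-2\mathcal K(\cdot+h)+\mathcal K(\cdot+2h)$.

The integral of $\|\mathcal K_h\|$ over $\|y\|\le4\|h\|$ is at most $C\|h\|$. Outside this ball, $\|\mathcal K_h(y)\|\le C\|h\|^2\|y\|^{-D-1}$. Hence $\|\mathcal K_h\|_{L^1}\le C\|h\|$.

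Apply the convolution identity to $u$ times a smooth cutoff at radius $R$. Since $\nabla^2u$ is bounded, the Laplacians of these products are bounded uniformly in $R\ge1$. Dominated convergence gives

$$\nabla u-2\nabla u(\cdot+h)+\nabla u(\cdot+2h)=\mathcal K_h*\triangle u.$$

Sampling the integration variable with density proportional to $\|\mathcal K_h\|$ gives cost at most $C\|h\|$. Changing variables by $\Pi$ finishes the proof. □

## C Complete Proofs of the Lower Bounds

All constants in this appendix are absolute. We set $\delta=10\sqrt\varepsilon$, so $\delta^2m^3$ is as small as we wish. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[1,\infty)$. Put $\chi(Y)=\chi_0(\|Y\|^2)$. The visible curvature of a function $S$ is

$$\operatorname{vis}(S)=\sup_{Y,\ \|p\|=\|v\|=1}\big\|p^\top\nabla^2S(Y)[pv^\top]\big\|.$$

### C.1 Common Ingredients

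We use two standard facts. First, an $a\times b$ matrix of independent standard Gaussians or signs has operator norm at most $C(\sqrt a+\sqrt b+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Second, data processing gives, for any event $\mathcal E$,

$$\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2.\tag{9}$$

**Hidden matrices.** For $q\ge m$, draw $U$ uniformly from $\{\pm(mq)^{-1/2}\}^{m\times q}$, conditioned on $\|U\|_{\rm op}\le C/\sqrt m$. Here $C$ is chosen so that the condition has probability at least $1/2$. Note that $\|U\|=1$.

If $\|z-U\|\le1/2$, then the signs of $z$ and $U$ differ in at most $mq/4$ entries. Hoeffding's inequality therefore gives

$$\Pr(\|z-U\|\le1/2)\le2e^{-mq/8}\quad\text{for every fixed }z.\tag{10}$$

**The noise.** Put $\bar q=m+q$. Let $\Gamma\in\mathbb R^{\bar q\times\bar q}$ and $\Gamma'\in\mathbb R^{m\times\bar q}$ be independent standard Gaussian matrices. With $X=(\Gamma+\Gamma^\top)/\sqrt{2\bar q}$, define on $\mathbb R^{m\times\bar q}$

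$$\Xi(Y)=\frac{\langle\Gamma',Y\rangle}{\sqrt{m\bar q}}+\frac12\chi(\sqrt m\,Y/2)\,\langle Y,YX\rangle.$$

**Lemma C.1 (Masking).** *The derivatives of $\Xi$ are centered. At every $Y$,*

$$\mathbb E\|\nabla\Xi\|^2\le C,\qquad\mathbb E\|\nabla^2\Xi\|^2\le C,\qquad\mathbb E\langle\nabla\Xi,V\rangle^2\le C\|V\|^2/q.$$

*Let $S\in C^2$ vanish for $\|Y\|\ge m^{-1/2}$. For any $Y,p,v$, consider the pair $(\nabla\varphi(Y),\,p^\top\nabla^2\varphi(Y)[pv^\top])$. The KL divergence of its law under $\varphi=S+\Xi$ from its law under $\varphi=\Xi$ is at most*

$$Cq\big(\operatorname{vis}(S)^2+m\sup\|\nabla S\|^2\big).$$

*Proof.* On the support of the cutoff, $\|Y\|\le2/\sqrt m$. The $k$-th derivative of the cutoff is $O(m^{k/2})$. The first two bounds thus follow from $\mathbb E\|X\|_{\rm op}^2\le C$. The derivative along $V$ of the second term of $\Xi$ equals $\langle X,R\rangle$, for a deterministic $R$ with $\|R\|\le C\|V\|$. Its variance is at most $2\|R\|^2/\bar q$, which gives the third bound.

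For the divergence, we may assume $\|v\|=1$ and $\|Y\|<m^{-1/2}$. The pair for $\Xi$ is then $(\Gamma'/\sqrt{m\bar q}+YX,\ v^\top X)$. Set

$$b^\top=p^\top\nabla^2S(Y)[pv^\top],\qquad X_0=bv^\top+vb^\top-\langle b,v\rangle vv^\top.$$

Then $v^\top X_0=b^\top$ and $\|X_0\|^2\le2\|b\|^2$. Adding $S$ has the same effect on the pair as shifting $\Gamma$ by $\sqrt{\bar q/2}\,X_0$ and $\Gamma'$ by $\sqrt{m\bar q}\,(\nabla S-YX_0)$.

This shift has squared norm at most $\bar q(5\|b\|^2+2m\|\nabla S\|^2)$. By data processing, the divergence is at most half of that. □

**The bilevel embedding.** Write $Y=[A,W]$, where $A\in\mathbb R^{m\times m}$ and $W$ has the same shape as $x$. Let $E=[I_m/\sqrt m,0]$, and consider

$$f=f_0(x)+\langle E,Y\rangle,\qquad g=\tfrac12\|A\|^2+\tfrac12\|W-x\|^2+R(x,Y).\tag{11}$$

**Lemma C.2 (Hypergradient of the embedding).** *Suppose $\|D^2R\|\le C\delta$ and $\|D^3R\|\le C$. Put $Y^\circ=[0,x]$ and $h(x)=\langle E,\nabla_YR(x,Y^\circ)\rangle$. For small $\delta$, the function $g(x,\cdot)$ is $\frac12$-strongly convex and $\|Y^\star(x)-Y^\circ\|\le2\|\nabla_YR(x,Y^\circ)\|$. Moreover,*

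$$\|\nabla\Phi(x)-\nabla f_0(x)+\nabla h(x)\|\le C\big(\delta^2+\|\nabla_YR(x,Y^\circ)\|\big).$$

*Proof.* The first two claims follow from $\mathscr H=I+R_{YY}$ and $G(x,Y^\circ)=\nabla_YR(x,Y^\circ)$. Next, $Z^\star=E-R_{YY}[E]+O(\delta^2)$ and $\mathscr J[V]=-V_W+R_{xY}[V]$. Hence

$$\mathscr J[Z^\star]=(R_{YY}[E])_W+R_{xY}[E]+O(\delta^2).$$

Moving the evaluation point from $Y^\star$ to $Y^\circ$ changes the first two terms by $O(\|Y^\star-Y^\circ\|)$. At $Y^\circ$ they sum to $\nabla h(x)$. Now apply (2). □

### C.2 Proof of Theorem 3.1(b)

**Construction.** Let $q=\lceil\delta^{-2}\rceil\ge m$, and draw independent hidden matrices $U_1,\dots,U_q\in\mathbb R^{m\times q}$. Split $x$ and $W$ into $q$ blocks of this shape, and put $Y_i=[A,W_i]$. Fix smooth scalar functions as follows.

- $\psi(t)=t$ on $[-2,2]$, $|\psi'|\le1$, and $\psi'$ has compact support.
- $\gamma$ is nondecreasing, equals $0$ below $0.1$, and equals $1$ above $0.2$.
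- $\beta$ is nondecreasing, equals $0$ below $0.3$, and equals $1$ above $0.4$.
- $\sigma$ is nondecreasing, constant below $0.05$, zero above $0.5$, and has $\sigma'\ge1$ on $[0.1,0.4]$.

With $r_i(z)=\|z_i-U_i\|$, define gates and signals by

$$a_i(z)=\beta(r_i)\,\chi_0\Big(\sum_{j<i}\gamma(r_j)^2\Big),\qquad S_i(Y_i)=\delta^3\,\psi\Big(\frac{\operatorname{tr}A}{\delta\sqrt m}\Big)\,\psi\Big(\frac{\langle U_i,W_i\rangle}\delta\Big)\,\chi(\sqrt m\,Y_i).$$

For an absolute constant $\lambda$ chosen below, use (11) with

$$R=\sum_ia_i(x/\delta)S_i(Y_i),\qquad f_0=\tfrac12\|x\|^2+\lambda\delta^2\sum_i\sigma\big(r_i(x/\delta)\big).$$

The sample losses are $\ell_f=f$ and $\ell_g=g+\sum_ia_i(x/\delta)\,\Xi(Y_i)$.

**The instance is admissible.** The support of $a_i$ lies in $\{r_i\ge0.3,\ r_j\le0.2\text{ for all }j<i\}$. These closed sets are pairwise disjoint.

The first three derivatives of $a_i$ are bounded by absolute constants. To see this, let $t=\sum_{j<i}\gamma(r_j)^2$. Then $\|\nabla t\|^2\le Ct$, while $D^2t$ and $D^3t$ are block diagonal with bounded blocks. Only the region $t\le1$ matters.

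Since $\sqrt m\le1/\delta$, it follows that $\|D^kR\|\le C\delta^{3-k}$ for $k\le3$. The Hessian of $f_0$ is block diagonal and bounded. Lemma C.2 gives $\|Y^\star(x)-[0,x]\|\le C\delta^2$, and so $\Phi(0)-\inf\Phi\le Cq\delta^2\le C$.

Lemma C.1 bounds the gradient and Hessian noise. The Jacobian noise is $\delta^{-1}\nabla a_i\,\langle\nabla\Xi,V_i\rangle$ for at most one $i$, where $V_i$ is the restriction of $V$ to the columns of $Y_i$. Its second moment is at most $C\|V\|^2/(\delta^2q)\le C\|V\|^2$. Thus the instance lies in $\mathcal C_m(L_0)$ for an absolute $L_0$.

**A stationary point locates every $U_i$.** Since $\psi(0)=0$ and $\psi'(0)=1$, the function in Lemma C.2 is $h(x)=\delta^2\Theta(x/\delta)$, where

$$\Theta(z)=\sum_ia_i(z)\,\psi(\langle U_i,z_i\rangle)\,\chi(\delta\sqrt m\,z_i).$$

We have $\|\nabla\Theta\|\le C_1$, with $C_1$ independent of $\lambda$. Set $\lambda=C_1+3$ and

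$$\Psi(z)=\tfrac12\|z\|^2+\lambda\sum_i\sigma(r_i)-\Theta(z).$$

Then $\nabla\Phi(\delta z)=\delta\nabla\Psi(z)+O(\delta^2)$. Suppose some $r_i$ exceeds $0.1$, and take the first such $i$. We show that $\|\nabla_{z_i}\Psi\|\ge0.4$.

- If $r_i\le0.4$, then $\|z_i\|\le1.4$, and the norm is at least $\lambda-1.4-C_1\ge1$.
- If $\|z_i\|\ge C_1+2$, then $\sigma'(r_i)=0$, and the norm is at least $2$.
- Otherwise $a_i=1$ and $\chi(\delta\sqrt m\,z_i)=1$ as $z_i$ varies locally, and the other gates vanish. Hence
$$\nabla_{z_i}\Psi=z_i-\psi'(\langle U_i,z_i\rangle)U_i+\lambda\sigma'(r_i)(z_i-U_i)/r_i.$$
For $\|z_i\|\le2$, this equals $(1+\lambda\sigma'/r_i)(z_i-U_i)$, which has norm at least $r_i>0.4$. For $\|z_i\|>2$, we have $\sigma'(r_i)=0$, and the norm is at least $1$.

Consequently $\|\nabla\Phi(x)\|\le\delta/5=2\sqrt\varepsilon$ forces $r_i(x/\delta)\le0.1$ for all $i$.

Say that $x$ *hits* $U_i$ if $r_i(x/\delta)\le1/2$. Consider a successful algorithm with $N$ queries. We may assume $N\le m^3\delta^{-4}\le q^3$, as otherwise we are done. Let $\mathcal E$ be the event that every $U_i$ is hit by a query or by the output. Let $\mathbb P$ be the joint law of the hidden matrices, the algorithm's seed and the transcript. Markov's inequality gives $\mathbb P(\mathcal E)\ge3/4$.

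**Each query carries little information.** Let $\mathbb Q$ be the same law with every $S_i$ replaced by zero. The function $f$, the gates and the noise are kept.

For unit vectors $p,v$, the linear forms $\operatorname{tr}A/\sqrt m$ and $\langle U_i,W_i\rangle$ have size at most $C/\sqrt m$ at $Y_i=pv^\top$. The product rule gives

$$\operatorname{vis}(S_i)\le C(\delta/m+\delta^2+m\delta^3)\le C\delta/m,\qquad m\|\nabla S_i\|^2\le Cm\delta^4\le C\delta^2/m^2.$$

Condition on the hidden matrices, the seed and the past. The next query lies in the support of at most one gate. If it lies in none, the response is the same under both laws. If it lies in the support of $a_i$, the enriched response is the same function, under both laws, of the pair in Lemma C.1 at $Y_i$. In particular, the mixed derivative depends on $\varphi$ only through $\delta^{-1}\nabla a_i\otimes\nabla\varphi(Y_i)$. The chain rule for KL divergence yields

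$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le CNq\delta^2/m^2.\tag{12}$$

**Without the signals, success requires guessing.** Under $\mathbb Q$, if a query misses $U_i$, its response is unchanged when $r_i$ is replaced by the constant $1$. Fix the seed and all noise samples, and count the output as point $N+1$.

Fix candidate first-hit times $t_1,\dots,t_q\in\{1,\dots,N+1\}$. Simulate the algorithm with $r_i$ replaced by $1$ at all times before $t_i$. If these are the true first-hit times, the simulation agrees with the true run.

The simulated point at time $t_i$ depends only on those $U_j$ with $t_j<t_i$. Integrate out the $U_i$ in decreasing order of $t_i$, using (10) each time. These first-hit times therefore have probability at most $(2e^{-mq/8})^q$. A union bound gives, for small $\delta$,

$$\mathbb Q(\mathcal E)\le\big(2(N+1)e^{-mq/8}\big)^q\le e^{-mq^2/16}.$$

Inserting this and (12) into (9) gives $N\ge cm^3q/\delta^2\ge cm^3\varepsilon^{-2}$. □

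### C.3 Proof of Theorem 3.2(b)

**Construction.** Let $q=10m$, and draw one hidden matrix $U\in\mathbb R^{m\times q}$. The quadratic form

$$\mathcal N(Y)=\sqrt m\,\big[\operatorname{tr}(A)\operatorname{tr}(WU^\top)-\operatorname{tr}(AWU^\top)\big]$$

vanishes on rank-one matrices $Y=[A,W]$, so it satisfies (4). It also satisfies $\langle E,\nabla\mathcal N([0,x])\rangle=(m-1)\langle U,x\rangle$.

Define the linear map $\mathcal AY=(Y,\ \operatorname{tr}A,\ \sqrt m\langle U,W\rangle)$. It obeys

$$\|Y\|\le\|\mathcal AY\|\le\sqrt{2m}\,\|Y\|,\qquad\|\mathcal A(pv^\top)\|\le C\quad\text{for unit }p,v.$$

We have $\mathcal N=\widetilde{\mathcal N}\circ\mathcal A$, where $\widetilde{\mathcal N}(Y,t,t')=tt'-\sqrt m\operatorname{tr}(AWU^\top)$. This form has norm at most $C$, because $\sqrt m\|U\|_{\rm op}\le C$. Set

$$\Lambda=\tfrac14\log\frac1{\delta^2m^3},\qquad\varrho_0=\delta\sqrt m,\qquad\varrho_1=\varrho_0e^\Lambda=\frac{e^{-\Lambda}}m\le\frac1{m\Lambda}.$$

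The condition $\varepsilon\le cm^{-4}$ gives $\Lambda\ge\frac1{16}\log(1/\varepsilon)\ge1$. Define

$$\phi(u)=\chi_0\Big(\frac{\log(\|u\|/\varrho_0)}\Lambda\Big),\quad\phi(0)=1,\qquad S=\frac\delta{m-1}\,(\phi\,\widetilde{\mathcal N})\circ\mathcal A.$$

**Derivative bounds.** The function $\phi$ equals $1$ for $\|u\|\le\varrho_0$ and vanishes for $\|u\|\ge\varrho_1$. For $k=1,2,3$, we have $\|D^k\phi(u)\|\le C/(\Lambda\|u\|^k)$. Hence

$$\|D(\phi\widetilde{\mathcal N})\|\le C\varrho_1,\qquad\|D^2(\phi\widetilde{\mathcal N})-\phi\,D^2\widetilde{\mathcal N}\|\le C/\Lambda,\qquad\|D^3(\phi\widetilde{\mathcal N})\|\le C/\varrho_0.$$

Now compose with $\mathcal A$. By (4), the term $\phi\,D^2\widetilde{\mathcal N}$ contributes nothing to the visible curvature. Therefore

$$\|D^2S\|\le C\delta,\qquad\|D^3S\|\le C,\qquad\operatorname{vis}(S)+\sqrt m\,\sup\|\nabla S\|\le\frac{C\delta}{m\Lambda}.\tag{13}$$

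Also, $S$ vanishes for $\|Y\|\ge m^{-1/2}$.

**The instance.** Use (11) with $f_0=0$ and $R=S$, and let $\ell_f=f$ and $\ell_g=g+\Xi$. Lemma C.2 gives $|\Phi|\le2\sup\|\nabla S\|$. Since $\nabla S(0)=0$, it also gives $Y^\star(0)=0$. By (13) and Lemma C.1, the instance lies in $\mathcal C_m(L_0)$.

Near $x=0$ we have $h(x)=\delta\langle U,x\rangle$. Lemma C.2 thus gives

$$\nabla\Phi(0)=-\delta U+O(\delta^2).$$

**The information bound.** Suppose $\widehat h$ has mean-squared error at most $\varepsilon$ after $N$ queries. By Markov's inequality, the event $\mathcal E=\{\|\widehat h/\delta+U\|\le1/2\}$ has probability $\mathbb P(\mathcal E)\ge3/4$.

Let $\mathbb Q$ be the law with $S$ replaced by zero. Under $\mathbb Q$, the output is independent of $U$, so (10) gives $\mathbb Q(\mathcal E)\le2e^{-mq/8}$. Lemma C.1, (13) and the chain rule give $\mathrm{KL}(\mathbb P\|\mathbb Q)\le CNq\delta^2/(m\Lambda)^2$.

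Since $mq\ge40$, (9) implies

$$\frac{CNq\delta^2}{m^2\Lambda^2}\ge\frac34\Big(\frac{mq}8-\log2\Big)-\log2\ge\frac{mq}{16}.$$

Hence $N\ge cm^3\Lambda^2/\delta^2\ge cm^3\varepsilon^{-1}\log^2(1/\varepsilon)$. □
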